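# Optimal Learning Rates of Relaxed Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a dictionary generated by a kernel of smoothness $s$ in $d$ variables, Lin, Rong, Sun, and Xu showed that a relaxed greedy algorithm learns from $m$ bounded samples at the rate $m^{-(d+2s)/(2d+2s)}$. We prove that for every positive definite kernel of this smoothness, and every input distribution, the rate improves to $m^{-(2d+2s)/(3d+2s)}$. This is faster than $m^{-2/3}$ in all dimensions, has no logarithmic factor, and is minimax optimal. If the outputs are truncated once, finite noise variance suffices. More generally, we determine the optimal dependence on the noise level, the noise moment $p\in(1,2]$, and the prior parameters. For regular designs and noiseless data, the rate becomes $m^{-1-2s/d}$ up to logarithms. We also give a version that needs no knowledge of the prior parameters.**

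***Index Terms*— Heavy-tailed noise, learning theory, minimax rate, positive definite kernel, relaxed greedy algorithm.**

## I. Introduction

A GREEDY learning algorithm builds a regression estimate by adding one dictionary element at a time. Each step is cheap, and the main theoretical question is how much statistical accuracy this economy costs.

Barron *et al.* [2] obtained the rate $(m/\log m)^{-1/2}$ for targets with summable dictionary coefficients. Lin, Rong, Sun, and Xu [1] restricted the step size of the relaxed greedy algorithm (RGA) by a prior parameter $\mathcal B$. For bounded outputs and $n$ sections of a kernel with Hölder exponent $s\le1$, they bounded the excess error after $k$ steps, with confidence $1-\delta$, by

$$C\mathcal B^2\Big(m^{-\frac{d+2s}{2d+2s}}\log\frac2\delta+k^{-1}+n^{-2r}\Big).\tag{1}$$

Here $r$ is the approximation order of the target. The exponent comes from a covering number estimate in [3]. The estimates for smoothly parameterized dictionaries in [4] extend it to $s>1$, and [5] uses such estimates to analyze orthogonal greedy approximation.

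For positive definite kernels, Wang, Guo, and Lin [6] studied a closely related boosting method under an eigenvalue condition. With the decay $j^{-1-s/d}$ that Hölder continuity guarantees [7], their exponent is $(d+s)/(2d+s)$. The larger exponent $(2d+2s)/(3d+2s)$ is known in two special situations. Kernel ridge regression attains it when the coefficient measure of the target has a square integrable density [8]. It is also the rate for Besov classes of smoothness $d+s$ on regular designs; see [9] for $d=1$. Neither result covers summable expansions in a general kernel under a general design.

Heavy tails cause a further difficulty. The general bounds for least squares and Huber regression in [10]–[12] contain a separate term governed by the tails. The finite-variance theory in [13] uses a joint moment condition on the function class and the design.

In this paper we raise the exponent in (1) for all positive definite kernels, which include all the examples named in [1]. We also replace boundedness by a moment condition, follow the rate as the noise vanishes, and prove lower bounds. The main tool is a noise inequality without logarithmic loss, derived from determinants and a martingale construction.

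Section II fixes the setting. Section III presents the algorithm and the results. Sections IV and V contain the proofs, and Section VI concludes.

## II. Preliminaries

### A. Review of Learning Theory

Let $X\subset[0,1]^d$ be compact. The samples $\mathbf z=(x_i,y_i)_{i=1}^m$ are drawn independently from a distribution $\rho$ on $X\times\mathbf R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E[y|x]$. We measure error by $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. This equals the excess generalization error whenever $y$ has finite variance. The empirical measure of the inputs is $\rho_m$, with inner product $\langle\cdot,\cdot\rangle_m$ and norm $\|\cdot\|_m$.

For some $p\in(1,2]$ and $\sigma\ge0$, we assume

$$\mathbf E\big[|y-f_\rho(x)|^p\,\big|\,x\big]\le\sigma^p,\tag{2}$$

and we put $\theta:=1-1/p$. The noise may be asymmetric and may depend on $x$.

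### B. Kernel Dictionaries

Let $s>0$, and take $X=[0,1]^d$ if $s>1$. The space $C^s$ consists of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. We consider kernels on $X\times X$ with

$$|\phi|\le1,\qquad \sup_x\|\phi(\cdot,x)\|_{C^s}\le C_s,\qquad\sup_z\|\phi(z,\cdot)\|_{C^s}\le C_s.\tag{3}$$

For symmetric kernels and $s\le1$, this is the assumption of [1]. For other kernels, the estimate that [1] quotes from [3] also requires smoothness in the first variable. We call $\phi$ positive definite if it is symmetric and all its kernel matrices are positive semidefinite.

Write $\phi_z=\phi(z,\cdot)$ and fix centers $z_1,z_2,\ldots\in X$. Let $D_n=\{\phi_{z_i}\}_{i\le n}$ and $F_n=\operatorname{aco}D_n$, where aco denotes the absolutely convex hull. The prior condition is

$$|f_\rho|\le\mathcal B\ \text{ a.e.},\qquad\min_{h\in\mathcal BF_n}\|f_\rho-h\|_\rho\le\mathcal Bn^{-r}\quad(n\ge1).\tag{4}$$

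This is the condition $f_\rho\in\mathcal L_1^r$ as used in [1], with the uniform norm relaxed to $\|\cdot\|_\rho$. Unless stated otherwise, constants $C,c>0$ depend only on $d$, $s$, and $C_s$.

## III. RGA and its Learning Capability

### A. Motivation

A general $C^s$ dictionary lies within $O(N^{-s/d})$ of a subspace of dimension $N$. For a positive definite kernel, smoothness can be used in both variables, and the mean square distance falls to $O(N^{-1/2-s/d})$. Approximate low rank is known to help $\ell^1$ methods [14].

Two obstacles arise when this gain is turned into a sharp rate. Orthogonal projection may destroy the uniform bounds needed for heavy-tailed noise, and a union bound over the dictionary costs a logarithm. Lemma 4 removes the first obstacle and Proposition 2 removes the second.

### B. Algorithm

Given $\Theta\in(0,\infty]$, put $\tilde y_i=\operatorname{sgn}(y_i)\min\{|y_i|,\Theta\}$. Start from $f_{\mathbf z}^0=0$. For $k\ge1$, let $\alpha_k=1-1/k$ and $r_k=\tilde y-\alpha_kf_{\mathbf z}^{k-1}$, and set

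$$g^k\in\arg\max_{g\in\pm D_n}\langle r_k,g\rangle_m,\quad
\beta^k\in\arg\min_{0\le\beta\le\mathcal B/k}\|r_k-\beta g^k\|_m,\quad
f_{\mathbf z}^k=\alpha_kf_{\mathbf z}^{k-1}+\beta^kg^k.\tag{5}$$

By induction, $f_{\mathbf z}^k\in\mathcal BF_n$. For $\Theta=\infty$, this is the iteration of [1] without the empirical normalization of the dictionary (see Remark 4).

When the parameters are unknown, we use $2m$ samples and a penalized form of median-of-means selection [15]. Fix $\delta\in(0,1)$ and a dictionary size $\bar n$.

1. Divide the first $m$ samples into $b_0=\lceil\log_2(2/\delta)\rceil$ blocks of size $m_0=\lfloor m/b_0\rfloor$. On each block, run $m$ steps of (5) for every parameter triple $(\mathcal B',\Theta,n)$ of the following form: $\mathcal B'$ and $\Theta$ are powers of two in $[1/m,8m^2]$, and $n$ is either $\bar n$ or a power of two in $[1,2m]$. This gives $K$ candidates. Let $\mathcal B_f$ be the value of $\mathcal B'$ used for the candidate $f$.
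2. Let $b$ be the least odd integer with $b\ge32\log(2K/\delta)$. Divide the other $m$ samples into $b$ blocks of size $m_1=\lfloor m/b\rfloor$. Let $\mathcal E_j(f)$ be the mean of $(y_i-f(x_i))^2$ over block $j$, plus $32\mathcal B_f^2/m_1$.
3. Put $\mathcal T(f,g)=\operatorname{median}_j\{\mathcal E_j(f)-\mathcal E_j(g)\}$. Return a candidate $f_{\mathbf z}$ that minimizes $\max_g\mathcal T(f,g)$.

Note that $b=O(\log\log(4m)+\log(2/\delta))$.

### C. Learning Rate

Put

$$a=1+\frac sd\ \text{ for positive definite kernels},\qquad a=\frac12+\frac sd\ \text{ for general kernels}.$$

For $\gamma>0$, define

$$\epsilon_0=\mathcal B^{\frac\theta{\gamma+\theta}}\Big(\frac\sigma{m^\theta}\Big)^{\frac\gamma{\gamma+\theta}},\quad
\epsilon=\epsilon(m)=\max\big\{\epsilon_0,\mathcal Bm^{-\frac\gamma{\gamma+1}}\big\},\quad
L=\Big(\frac{\mathcal B}\epsilon\Big)^{1/\gamma},\quad\tau=\frac{m\epsilon}L.\tag{6}$$

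*Theorem 1:* Assume (2)–(4). Either let $\gamma=a$ with $n$ arbitrary, or let $\gamma=r$ with $L\le n\le2L$. If $2\tau\le\Theta\le4\tau$, then for all $k\ge1$,

$$\mathbf E\|f_{\mathbf z}^k-f_\rho\|_\rho^2\le C\big\{\epsilon^2+\mathcal B^2(m^{-1}+k^{-1}+n^{-2r})\big\}.\tag{7}$$

If $|y|\le M$, one may take $p=2$, $\sigma=M$, and $\Theta=\infty$. In that case, with confidence $1-\delta$ and for all $k$,

$$\|f_{\mathbf z}^k-f_\rho\|_\rho^2\le C\Big\{\epsilon^2+\frac{(M+\mathcal B)^2}m\log\frac2\delta+\mathcal B^2(k^{-1}+n^{-2r})\Big\}.\tag{8}$$

*Theorem 2:* Assume (3) and (4), let $|y-f_\rho(x)|\le\sigma$, and take $\Theta=\infty$. Suppose that $X=[0,1]^d$ and that $\rho_X$ dominates $c_0>0$ times Lebesgue measure. Then, with $C$ depending also on $c_0$,

$$\mathbf E\|f_{\mathbf z}^k-f_\rho\|_\rho^2\le C\mathcal B^{\frac2{2a+1}}\Big(\frac{\sigma^2}m\Big)^{\frac{2a}{2a+1}}+C\mathcal B^2\Big(\frac{\log^{3+4s/d}(2m)}{m^{1+2s/d}}+k^{-1}+n^{-2r}\Big).$$

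*Theorem 3:* Let $X=[0,1]^d$ and $\gamma=\max\{a,r\}$. Order the centers so that, for each $\ell\ge0$, the first $2^{\ell d}$ form the grid $2^{-\ell}\{0,\ldots,2^\ell-1\}^d$. Then every estimator $\hat f$ satisfies

$$\sup_{\rho\text{ obeying (2), (4)}}\mathbf E\|\hat f-f_\rho\|_\rho^2\ge c\min\{\mathcal B^2,\ \epsilon_0^2+\mathcal B^2/m\}$$

in each of the following cases, where $c$ may depend also on $r$ and $c_0$.

1. $a=1+s/d$ and $\phi(z,x)=\psi(z-x)$, where $\psi$ is any continuous, integrable, positive definite function with $\hat\psi(\omega)\ge c_0(1+|\omega|)^{-d-s}$.
2. $a=1/2+s/d$ and $\phi$ is a suitable symmetric kernel satisfying (3) with $C_s=C(d,s)$. This kernel depends on $m$ and the other parameters, and is known to the estimator.

*Theorem 4:* Assume (2)–(4), $1/m\le\mathcal B\le m$, and $b\le m$. Let $\gamma=\max\{a,r\}$. With confidence $1-\delta$,

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\big\{\epsilon(m_0)^2+\sigma^2(b/m)^{2\theta}+\mathcal B^2(b/m+\bar n^{-2r})\big\}.$$

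*Remark 1:* For a positive definite kernel, $p=2$, and $\gamma=a$, the leading term of (7) and (8) is

$$\mathcal B^{\frac{2d}{3d+2s}}\big(\sigma^2/m\big)^{\frac{2d+2s}{3d+2s}}.$$

For $s=1$ and $d=4$, the exponent rises from $3/5$ in (1) to $5/7$. For general kernels, (8) lowers the power of $\mathcal B$ in the leading term and moves $\log(2/\delta)$ to a term of order $1/m$. It also improves the exponent when $r>1/2+s/d$.

*Remark 2:* Case 1 of Theorem 3 includes the kernel $e^{-|z-x|}$, with $s=1$. It also includes the Wendland functions of class $C^{2j}$, $j\ge1$, with $s=2j+1$ [16, Ch. 10]. If $\gamma\ge1$, as it is for positive definite kernels, then $m^{-2\gamma/(\gamma+1)}\le1/m$. For suitable $n$ and $k$, (7) and the trivial bound $4\mathcal B^2$ then match Theorem 3 for all $m,\mathcal B,\sigma,p$. If $\gamma<1$, the bounds match once $m$ is large enough that $\epsilon=\epsilon_0$.

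*Remark 3:* For fixed $\mathcal B,\sigma,\delta>0$ and sufficiently large $\bar n$, Theorem 4 gives the optimal order $m^{-2\gamma\theta/(\gamma+\theta)}$. The selection uses none of $\mathcal B,\sigma,p,s,r$. This addresses the parameter choice discussed in [1, Remark 5].

## IV. Proofs of Theorems 1 and 2

We decompose the error, estimate the approximation, sample, and hypothesis errors in turn, and then combine the estimates.

### A. Error Decomposition Strategy

Let $\tilde f(x)=\mathbf E[\tilde y|x]$, and let $h_\rho$ attain the minimum in (4). Let $\hat f$ minimize $\|\tilde y-f\|_m$ over $\mathcal BF_n$. Define

$$\mathcal D=\|h_\rho-f_\rho\|_\rho^2+\|h_\rho-\tilde f\|_m^2,\qquad\mathcal P(k)=\|f_{\mathbf z}^k-\hat f\|_m^2,$$

$$W=\sup_{f\in F_n}\big(\|f\|_\rho^2-96\|f\|_m^2\big)\in[0,1].$$

Suppose that $S_1,S_2\ge0$ satisfy

$$\langle\tilde y-\tilde f,v\rangle_m\le S_1+S_2\|v\|_\rho\qquad(v\in2\mathcal BF_n).\tag{9}$$

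For $v=\hat f-h_\rho$, optimality of $\hat f$ gives $\|v\|_m^2\le\langle\tilde y-h_\rho,v\rangle_m$. Hence

$$\|v\|_m^2\le2S_1+2S_2\|v\|_\rho+\|\tilde f-h_\rho\|_m^2.$$

Every $w\in2\mathcal BF_n$ obeys $\|w\|_\rho^2\le96\|w\|_m^2+4\mathcal B^2W$. Apply this to $v$ and to $f_{\mathbf z}^k-\hat f$, and absorb the term containing $S_2\|v\|_\rho$. The triangle inequality then yields

$$\|f_{\mathbf z}^k-f_\rho\|_\rho^2\le C\{\mathcal D+S_1+S_2^2+\mathcal B^2W+\mathcal P(k)\}.\tag{10}$$

### B. Approximation Error

The definitions in (6) imply

$$L\le m,\qquad\tau\ge\mathcal B,\qquad m\sigma^p\le L\tau^p.\tag{11}$$

The first two inequalities follow from $L^{\gamma+1}\le m$, and the third is equivalent to $\epsilon\ge\epsilon_0$.

*Proposition 1:* If $2\tau\le\Theta\le4\tau$, then $\mathbf E\mathcal D\le3\mathcal B^2n^{-2r}+2\epsilon^2$. Moreover, $\eta=(\tilde y-\tilde f(x))/(8\tau)$ satisfies

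$$\mathbf E[\eta|x]=0,\qquad|\eta|\le1,\qquad\mathbf E[\eta^2|x]\le L/m.\tag{12}$$

*Proof:* Put $\xi=y-f_\rho(x)$. Since $|f_\rho|\le\tau$, we have $|y-\tilde y|\le|\xi|\mathbf 1_{\{|\xi|>\tau\}}$. Thus $|\tilde f-f_\rho|\le\sigma^p\tau^{1-p}\le\epsilon$, which gives the bound on $\mathcal D$. Also $|\tilde y-f_\rho(x)|\le\min\{|\xi|,5\tau\}$. The conditional variance of $\tilde y$ is therefore at most $(5\tau)^{2-p}\sigma^p\le5\tau^2L/m$. ∎

### C. Sample Error

For each dyadic cube $Q$ of side $2^{-\ell}$ that meets $X$, choose interpolation nodes in $Q\cap X$. Use one node if $s\le1$, and a fixed tensor grid with $\lceil s\rceil$ points per axis, scaled to $Q$, if $s>1$. Let $I_Q\phi_z=\sum_wl_{Q,w}(z)\phi_w$ be the Lagrange interpolant in $z$. For $z\in Q\cap X$, scaling and Taylor's formula give

$$\sum_w|l_{Q,w}(z)|\le\Lambda=\Lambda(d,s),\qquad\|\phi_z-I_Q\phi_z\|_\infty\le C2^{-\ell s}.\tag{13}$$

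The following multilevel decomposition is of the type used in [4] and [17].

*Lemma 1:* There are finite families $G_0,\ldots,G_J$ with $\#G_\ell\le C2^{\ell d}$ and $F_n\subset\sum_\ell\operatorname{aco}G_\ell$. Each $g\in G_\ell$ has the form $\sum_ic_i\phi_{w_i}$ with $\sum_i|c_i|\le C$, and satisfies $\|g\|_\infty\le C2^{-\ell s}$.

*Proof:* If $Q'$ is the parent of $Q$, polynomial reproduction gives

$$I_Q\phi_z-I_{Q'}\phi_z=\sum_wl_{Q,w}(z)(\phi_w-I_{Q'}\phi_w).$$

Choose $J\ge1$ with $2^{Jd}\ge n$. Let $G_0$ consist of the functions $\Lambda\phi_w$ at the nodes of level zero. For $0<\ell<J$, let $G_\ell$ consist of the functions $\Lambda(\phi_w-I_{Q'}\phi_w)$ at the nodes of level $\ell$. Let $G_J$ consist of the functions $\phi_{z_i}-I_Q\phi_{z_i}$, $i\le n$, where $Q\ni z_i$ has level $J-1$. Telescoping and (13) prove the claim. ∎

Until the end of Proposition 2, $L\ge1$ is arbitrary. Put

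$$\kappa(t)=\max\{t/L,L/t\}^{s/(4d)},\qquad\kappa_\ell=\kappa(2^{\ell d}),\qquad w(i)=(L/i)^a\kappa(i).$$

Let $G$ be the indexed family of all functions $L^a\kappa_\ell g$ with $g\in G_\ell$, $0\le\ell\le J$.

*Lemma 2:* For every probability measure $\mu$ on $X$ and every integer $i\ge1$, there is a subspace $V\subset L^2(\mu)$ with $\dim V<i$ such that $\operatorname{dist}(g,V)\le C\sqrt i\,w(i)$ for all $g\in G$.

*Proof:* The sequence $\kappa_\ell2^{-\ell s/2}$ decreases. In particular, $V=\{0\}$ works for bounded $i$. It therefore suffices to find, for each integer $t\ge0$, a subspace of dimension at most $C2^{td}$ with error at most $CL^a\kappa_t2^{-td(a-1/2)}$. For general kernels, the span of $\bigcup_{\ell<t}G_\ell$ has this property.

Let $\phi$ be positive definite, with reproducing kernel Hilbert space $H$. For $g=\sum c_i\phi_{w_i}$,

$$\|g\|_H^2=\sum c_ig(w_i)\le\|g\|_\infty\sum|c_i|.\tag{14}$$

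Let $V_0\subset H$ be spanned by $\bigcup_{\ell<t}G_\ell$ and the sections at the nodes of level $t$. Let $P$ be the orthogonal projection onto $V_0^\perp$. By (13), (14), and Lemma 1,

$$\|P\phi_x\|_H\le C2^{-ts/2}\quad(x\in X),\qquad\|Pg\|_H\le CL^a\kappa_t2^{-ts/2}\quad(g\in G).$$

For the natural map $\iota:H\to L^2(\mu)$, the Hilbert–Schmidt norm satisfies

$$\|\iota P\|_{\rm HS}^2=\int\|P\phi_x\|_H^2\,d\mu(x)\le C2^{-ts}.$$

Hence some operator $S$ of rank at most $2^{td}$ has $\|\iota P-S\|\le C2^{-t(s+d)/2}$. Take $V=\iota V_0+\operatorname{range}S$. Then

$$\operatorname{dist}(g,V)\le\|(\iota P-S)Pg\|\le CL^a\kappa_t2^{-t(s+d/2)},$$

as required. ∎

Let $X_0$ be the support of $\rho_X$, and let $E$ be the span of $G$ restricted to $X_0$. By continuity, $E$ is a Euclidean space under $\langle\cdot,\cdot\rangle_\rho$. Let $\mathcal V$ be the set of functionals on $E$ of the two forms

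$$f\mapsto f(x)\quad(x\in X_0),\qquad f\mapsto\sqrt L\langle f,v\rangle_\rho\quad(v\in E,\ \|v\|_\rho\le1).$$

Let $\Delta_j$ be the maximum of $|\det(\nu_u(g_v))_{u,v\le j}|$ over $\nu_u\in\mathcal V$ and $g_v\in G$. Volumes spanned by dictionary elements are also the main tool of [5].

*Lemma 3:* $1+\sum_{j\ge1}\Delta_j/j!\le e^{CL}$.

*Proof:* Fix $\nu_1,\ldots,\nu_j$ and $g_1,\ldots,g_j$. Add to $L\rho_X$ a unit mass for each point evaluation among the $\nu_u$, and normalize to obtain a probability measure $\mu$. Each $\nu_u$ has norm at most $\sqrt{L+j}$ with respect to $L^2(\mu)$.

Let $s_1\ge\cdots\ge s_j$ be the singular values of the map $\mathbf R^j\to L^2(\mu)$ with columns $g_v$. Hadamard's inequality bounds the determinant by $(L+j)^{j/2}\prod_is_i$. For $i\le j$ and $i'=\lceil i/2\rceil$, Lemma 2 gives

$$i's_i^2\le\sum_{t\ge i'}s_t^2\le Cji'w(i')^2.$$

Thus $s_i\le C\sqrt j\,(j/i)^{2a}w(j)$. Using $j!\ge(j/e)^j$, we obtain

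$$(\Delta_j/j!)^{1/j}\le C\sqrt{1+L/j}\;w(j)\le C\max\{(L/j)^{3a},(L/j)^{a/2}\}.$$

For each fixed $t>0$, the inequality $(x/j)^j\le e^x$ gives $C^j(L/j)^{tj}\le2^{-j}e^{C'L}$. Summing over $j$ completes the proof. ∎

*Lemma 4:* Let $\omega_g\ge1$, $g\in G$, be weights with $\prod_g\omega_g\le2^L$. There is a linear map $T:E\to E$ such that $\|T\|_{\rm HS}^2\le CL$ and

$$\max\Big\{\sup_{X_0}|g-Tg|,\ \sqrt L\,\|g-Tg\|_\rho\Big\}\le\frac{C_1L}{\omega_g}\qquad(g\in G).$$

*Proof:* Write $g\otimes\nu$ for the operator $f\mapsto\nu(f)g$. The set

$$\mathcal A=\operatorname{aco}\{\omega_g\,g\otimes\nu:g\in G,\ \nu\in\mathcal V\}$$

is compact and convex. For $A=\sum_uc_u\omega_{g_u}g_u\otimes\nu_u$ with $\sum|c_u|\le1$, Fredholm's expansion reads

$$\det(I+\zeta A)=\sum_U\zeta^{\#U}\Big(\prod_{u\in U}c_u\omega_{g_u}\Big)\det(\nu_u(g_v))_{u,v\in U}.$$

A minor vanishes if a member of $G$ is repeated. In every other minor, the weights have product at most $2^L$. Also $\sum_{\#U=j}\prod_{u\in U}|c_u|\le1/j!$. By Lemma 3, $|\det(I+\zeta A)|\le e^q$ for $|\zeta|=1$, where $q=CL$.

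The power series of the logarithm shows that, for $\lambda\in\mathbf C$,

$$\frac1\pi\int_0^{2\pi}(1+\cos t)\log|1+e^{it}\lambda|\,dt=\begin{cases}\operatorname{Re}\lambda,&|\lambda|\le1,\\2\log|\lambda|+\operatorname{Re}(1/\lambda),&|\lambda|>1.\end{cases}$$

In both cases the value is at least $\operatorname{Re}\lambda-|\lambda|^2$. Sum over the eigenvalues of $A$ and use Schur's inequality $\sum|\lambda|^2\le\|A\|_{\rm HS}^2$. This gives

$$\operatorname{tr}A\le2q+\|A\|_{\rm HS}^2\qquad(A\in\mathcal A).$$

Let $A_0$ maximize $\operatorname{tr}A-2\|A\|_{\rm HS}^2$ over $\mathcal A$, and put $T=4A_0^*$. First-order optimality gives, for all $A\in\mathcal A$,

$$\operatorname{tr}((I-T)A)\le\operatorname{tr}A_0-4\|A_0\|_{\rm HS}^2\le2q-3\|A_0\|_{\rm HS}^2.$$

Taking $A=0$ shows that $\|T\|_{\rm HS}^2\le11q$. Taking $A=\pm\omega_g\,g\otimes\nu$ shows that $\omega_g|\nu(g-Tg)|\le2q$ for all $\nu\in\mathcal V$. ∎

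We now reveal the samples one at a time, and double the weight of an element whenever its correlation with the noise grows large. This is inspired by the freezing of tight constraints in the discrepancy walk of Lovett and Meka [18].

We use Freedman's inequality [19] in the following form. Suppose a martingale starts at zero, has increments bounded by $B$, and has total conditional variance at most $B^2$. Then for $u\ge1$, its absolute value reaches $uB$ with probability at most $2e^{-u/3}$.

*Proposition 2:* Let $(x_i,\eta_i)_{i\le m}$ be independent copies of a pair satisfying (12), with $x_i\sim\rho_X$. There are random variables $U_1,U_2\ge0$ with $\mathbf EU_1\le2$ and $\mathbf EU_2^2\le CL^2$ such that

$$\sum_{i=1}^m\eta_if(x_i)\le CU_1L^{1-a}+U_2\|f\|_\rho\qquad(f\in F_n).$$

If $n\le2L$, one may take $U_1=0$.

*Proof:* For $g\in G$ of level $\ell$, put $u_g=u_\ell=C_2(1+\log\kappa_\ell)$ and $\pi_g=2e^{-u_g/3}$. We have $\#G_\ell\le CL\kappa_\ell^{4d/s}$, and $\kappa_\ell$ grows geometrically as $2^{\ell d}$ moves away from $L$. A sufficiently large $C_2\ge1$ therefore ensures

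$$\pi_g\le\frac12,\qquad\sum_g\pi_g\le\frac L4,\qquad\sum_\ell\frac{u_\ell}{\kappa_\ell}\le C.\tag{15}$$

Give each $g$ a counter $j_g$ and a running sum $c_g$, both initially zero. At time $i$, perform the following steps.

1. Let $T_i$ be the map of Lemma 4 for the weights $\omega_g=2^{j_g}$. One such map is fixed in advance for each counter configuration.
2. Add $\eta_i(g-T_ig)(x_i)$ to each $c_g$.
3. For each $g$ with $|c_g|\ge u_gC_1L2^{-j_g}$, increase $j_g$ by one and reset $c_g$ to zero.
4. If $\sum_gj_g>L$, reset all counters and sums to zero and begin a new round.

Step 4 guarantees that Lemma 4 always applies. The map $T_i$ depends only on earlier samples.

Between two of its resets, $c_g$ is a martingale. Its increments are bounded by $B=C_1L2^{-j_g}$, and each has conditional variance at most $(L/m)\|g-T_ig\|_\rho^2\le B^2/m$. Conditionally on the past at a reset, $c_g$ thus reaches its threshold before the round or the sample ends with probability at most $\pi_g$.

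The conditional mean number of increases of $j_g$ in a round is consequently at most $\sum_{j\ge1}\pi_g^j\le2\pi_g$. By (15) and Markov's inequality, each round is followed by another with conditional probability at most $1/2$. The number $U_1$ of rounds therefore satisfies $\mathbf EU_1\le2$.

Consider the linear functional $\Xi(f)=\sum_i\eta_i(f-T_if)(x_i)$. Allowing for one overshoot at each threshold, a round contributes at most

$$\sum_{j\ge0}(u_g+1)C_1L2^{-j}\le4C_1Lu_g$$

to $|\Xi(g)|$. By Lemma 1 and (15), every $f\in F_n$ satisfies

$$|\Xi(f)|\le4C_1LU_1\sum_\ell\frac{u_\ell}{L^a\kappa_\ell}\le CU_1L^{1-a}.$$

Let $U_2$ be the norm on $E$ of the remaining functional $f\mapsto\sum_i\eta_i(T_if)(x_i)$. For an orthonormal basis $(e_t)$ of $E$, orthogonality of martingale differences gives

$$\mathbf EU_2^2=\sum_t\sum_i\mathbf E\big[\eta_i^2(T_ie_t)(x_i)^2\big]\le\frac Lm\sum_i\mathbf E\|T_i\|_{\rm HS}^2\le CL^2.$$

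If $n\le2L$, apply this last calculation with $T_i=I$ on $\operatorname{span}D_n$. ∎

It remains to estimate $W$. We use Maurey's empirical method, as Rudelson and Vershynin did for restricted isometries [20]. Partition $X$ by the dyadic cubes of level $\ell$. Let $P_\ell$ be piecewise interpolation in $x$ at the nodes above. When $X=[0,1]^d$, it may instead be the piecewise $L^2(dx)$ projection onto the same polynomials. In either case $P_\ell$ is bounded in the uniform norm, and $\|\phi_z-P_\ell\phi_z\|_\infty\le C2^{-\ell s}$.

*Lemma 5:* For $0<t\le1$, the set $\{f-P_\ell f:f\in F_n\}$ has a uniform $t$-net whose cardinality has logarithm at most $C2^{-2\ell s}t^{-2}\log^2(e/t)$.

*Proof:* If $t\ge C2^{-\ell s}$, use the net $\{0\}$. Otherwise $2^\ell\le(C/t)^{1/s}$. Move the centers to a net of $X$ with at most $(e/t)^C$ points, changing $f-P_\ell f$ by at most $t/2$. The result is the expectation of a random function $\pm(\phi_z-P_\ell\phi_z)$.

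On each cube, these functions have Hölder constants at most $(e/t)^C$. It thus suffices to control them at $(e/t)^C$ points. By Hoeffding's inequality, some average of $\lceil C2^{-2\ell s}t^{-2}\log(e/t)\rceil$ of them is uniformly within $t/2$ of the expectation. Counting these averages proves the lemma. ∎

*Proposition 3:* For $u>0$, we have $W\le C(1+u)/m$ with probability at least $1-e^{-u}$. Under the design condition of Theorem 2, also

$$\mathbf EW\le Cm^{-1-2s/d}\log^{3+4s/d}(2m).$$

*Proof:* Let $F\subset F_n$ have a uniform $t/4$-net of size $e^{H(t)}$. If the net element $f'$ approximates $f$, then

$$\{|f|>t\}\subset\{|f'|>3t/4\}\subset\{|f|>t/2\}.$$

For a fixed set $A$, Chernoff's bound gives $\rho_X(A)\le2\rho_m(A)+2u/m$ with probability at least $1-e^{-u}$. Hence, with the same probability, all $f\in F$ satisfy

$$\rho_X(|f|>t)\le2\rho_m(|f|>t/2)+2(H(t)+u)/m.\tag{16}$$

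For $t_j=2^{-j}$, $j\ge1$, and $|f|\le1$, we have pointwise

$$f^2\le4\sum_jt_j^2\mathbf 1_{\{|f|>t_j\}},\qquad\sum_jt_j^2\mathbf 1_{\{|f|>t_j/2\}}\le6f^2.\tag{17}$$

First take $F=F_n$. The set $P_\ell F_n$ is bounded and has dimension at most $C2^{\ell d}$. Choosing $2^\ell\asymp t^{-2/(d+2s)}$ in Lemma 5 gives $H(t)\le Ct^{-2d/(d+2s)}\log^2(e/t)$. In particular, $\sum_jt_j^2H(t_j)\le C$. Apply (16) at $t_j$ with $u+j$ in place of $u$, and sum using (17). We obtain $\|f\|_\rho^2\le48\|f\|_m^2+C(1+u)/m$, which proves the first claim.

For the second claim we may assume that $m$ is large. Let $N=2^{\ell d}$ be maximal subject to $N\le cm/\log^2m$, with $c$ small. Put

$$R^2=N^{-1-2s/d}\log m,\qquad F=\{f\in F_n:\|f\|_\rho\le R\},$$

and let $P_\ell$ be the $L^2(dx)$ projection. For $f\in F$, equivalence of norms on polynomials gives $\sum_Q\sup_Q|P_\ell f|^2\le CNR^2$. Thus $\|f\|_\infty^2\le CNR^2$, and $|P_\ell f|$ exceeds $t/8$ on at most $CNR^2/t^2$ cubes.

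Specify these cubes, discretize the polynomials on them, and use Lemma 5 for $f-P_\ell f$. For $R/4\le t\le1$, this gives

$$t^2H(t)\le CNR^2\log m+CN^{-2s/d}\log^2m\le CNR^2\log m.$$

In the first inequality of (17), the levels $t_j<R/4$ may be replaced by the additive term $R^2/4$. The levels with $t_j^2>CNR^2$ are empty. Apply (16) with $u=(2+2s/d)\log m$ at the remaining $O(\log m)$ levels. Outside an event of probability $Cm^{-1-2s/d}$, all $f\in F$ satisfy

$$\|f\|_\rho^2\le\frac{R^2}4+48\|f\|_m^2+\frac{CNR^2\log^2m}m\le\frac{R^2}2+48\|f\|_m^2.$$

Thus $\|f\|_\rho^2\le96\|f\|_m^2$ when $\|f\|_\rho=R$. By scaling, the same holds for all $f\in F_n$ of larger norm, so $W\le R^2$. Since $W\le1$ always, the claim follows. ∎

### D. Hypothesis Error

The next estimate is a constrained variant of the recursion in [2].

*Proposition 4:* $\mathcal P(k)\le\mathcal B^2/k$.

*Proof:* Put $v=\alpha_kf_{\mathbf z}^{k-1}+\hat f/k$. Since $\mathcal B\langle r_k,g^k\rangle_m\ge\langle r_k,\hat f\rangle_m$, comparison with $\beta=\mathcal B/k$ gives

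$$\|\tilde y-f_{\mathbf z}^k\|_m^2\le\|r_k\|_m^2-\frac2k\langle r_k,\hat f\rangle_m+\frac{\mathcal B^2}{k^2}\le\|\tilde y-v\|_m^2+\frac{\mathcal B^2}{k^2}.$$

Expanding both sides about $\hat f$, we get

$$\mathcal P(k)\le\alpha_k^2\mathcal P(k-1)+\frac2k\langle\tilde y-\hat f,\ k\beta^kg^k-\hat f\rangle_m+\frac{\mathcal B^2}{k^2}.$$

The inner product is nonpositive because $k\beta^kg^k\in\mathcal BF_n$. Hence $k^2\mathcal P(k)\le(k-1)^2\mathcal P(k-1)+\mathcal B^2$, and induction finishes the proof. ∎

### E. Final Derivation of the Error Estimates

*Proof of Theorem 1:* The error never exceeds $4\mathcal B^2$, so we may assume $L\ge1$. By Propositions 1 and 2, (9) holds with

$$S_1=CU_1\mathcal BL^{-a}\epsilon,\qquad S_2=8\epsilon U_2/L.$$

If $\gamma=a$, then $\mathcal BL^{-a}=\epsilon$. In the other case $U_1=0$. Thus $\mathbf E(S_1+S_2^2)\le C\epsilon^2$. Inserting this and Propositions 1, 3, and 4 into (10) proves (7).

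Now let $|y|\le M=\sigma$ and $p=2$. By (11), $\tau\ge M$, so truncation changes no output. Put $u=\log(3/\delta)$ and $R^2=\epsilon^2+(M+\mathcal B)^2u/m$, and let

$$Z=\sup\{\langle y-f_\rho,v\rangle_m:v\in2\mathcal BF_n,\ \|v\|_\rho\le R\}.$$

The preceding paragraph gives $\mathbf EZ\le CR^2$.

For a supremum $Z$ of empirical means of centered functions bounded by $B$ and of variance at most $V$, Bousquet's inequality [21] gives $Z\le2\mathbf EZ+\sqrt{2Vu/m}+4Bu/(3m)$ with probability at least $1-e^{-u}$. Here $B=4M\mathcal B$ and $V=M^2R^2$, so $Z\le CR^2$. By scaling, (9) then holds with $S_1=CR^2$ and $S_2=CR$.

Bernstein's inequality gives $\mathcal D\le C\mathcal B^2(n^{-2r}+u/m)$ with probability at least $1-e^{-u}$. Together with Propositions 3 and 4 and (10), this proves (8). ∎

*Proof of Theorem 2:* Here $\tilde f=f_\rho$, so $\mathbf E\mathcal D\le2\mathcal B^2n^{-2r}$. If $\sigma=0$, take $S_1=S_2=0$. Otherwise put

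$$L=\min\{m,(m\mathcal B^2/\sigma^2)^{1/(2a+1)}\}.$$

The claim is trivial if $L<1$. If $L\ge1$, apply Proposition 2 to $\eta=\sqrt{L/m}\,(y-f_\rho(x))/\sigma$. Since $\sigma\sqrt{L/m}\le\mathcal BL^{-a}$, we obtain

$$\mathbf E(S_1+S_2^2)\le C\mathcal B^2L^{-2a}\le C\mathcal B^{\frac2{2a+1}}(\sigma^2/m)^{\frac{2a}{2a+1}}+C\mathcal B^2m^{-2a}.$$

As $2a\ge1+2s/d$, the theorem follows from (10) and Propositions 3 and 4. ∎

## V. Proofs of Theorems 3 and 4

### A. Lower Bound

*Proof of Theorem 3:* Fix a smooth even function $\chi$, supported in the open ball of radius $1/2$, with $\chi(0)=1$ and $\hat\chi\ge0$. For $N=2^{\ell d}$, put $h=2^{-\ell}$ and $\chi_h=\chi(\cdot/h)$. We first arrange that the matrix $\Phi=(\phi(z_i,z_j))_{i,j\le N}$ satisfies

$$\|\Phi^{-1}\|_{2\to2}\le CN^{a-1}.\tag{18}$$

In case 1, we use the standard Fourier comparison of Narcowich and Ward; see [16, Ch. 12]. Since $\hat\chi_h(\omega)\le Ch^{-s}(1+|\omega|)^{-d-s}$, the function $\psi-ch^s\chi_h$ is positive definite. Hence $\Phi\succeq ch^sI$.

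In case 2, take a symmetric Hadamard matrix $(H_{ij})$ of order $N$ and set

$$\phi(z,x)=h^s\sum_{i,j}H_{ij}\chi_h(z-z_i)\chi_h(x-z_j).$$

The bumps have disjoint supports, so (3) holds. Also $\|\Phi^{-1}\|=N^{s/d-1/2}$.

Put $L_0=(\mathcal B/\epsilon_0)^{1/\gamma}$, and suppose that $L_0\le m$. Take the least $N=2^{\ell d}\ge\max\{1,L_0\}$, and put $v=c\mathcal BN^{-\gamma}$ with $c$ small. Then

$$N\le2^dm,\qquad v\le c\sigma(N/m)^\theta,\qquad v\asymp\min\{\mathcal B,\epsilon_0\}.$$

Let $\rho_X$ be uniform on $z_1,\ldots,z_N$. For $u\in\{0,1\}^N$, let $f_u\in\operatorname{span}D_N$ interpolate the values $vu_j$. By (18), its coefficients have $\ell^1$ norm at most $CN^av\le\mathcal B$. For $n<N$, we have $\|f_u\|_\rho\le\mathcal Bn^{-r}$. Thus (4) holds.

We use two-point outputs, as in [22]. Put $t=2^{d+1}mv/N\ge v$. Given $x=z_j$, let $y=t$ with probability $vu_j/t$, and let $y=0$ otherwise. The regression function is $f_u$, and the centered $p$th moment is at most $2^pvt^{p-1}\le\sigma^p$.

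If $u$ and $u'$ differ in one coordinate, the laws of the samples have total variation distance at most $mv/(tN)\le1/4$. By Assouad's lemma [23], every estimator of $u$ then misses at least $3N/8$ coordinates in expectation, for some $u$. Round the values $\hat f(z_j)/v$ to $\{0,1\}$. Each miss contributes at least $v^2/(4N)$ to the squared error, so the risk is at least $3v^2/32$.

If $L_0>m$, then $\epsilon_0^2\le\mathcal B^2/m$. It therefore remains to prove the lower bound $c\mathcal B^2/m$. Take $N=2^d$ and noiseless outputs. Give $z_2$ mass $1/(2m)$ and $z_1$ the remaining mass. Compare zero with the interpolant that equals $c\mathcal B$ at $z_2$ and vanishes at the other nodes. Both satisfy (4), and they generate identical data with probability at least $1/2$. Their squared distance is of order $\mathcal B^2/m$. In case 2, use whichever of the two kernels gives the larger bound. ∎

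For $p=2$, the first construction also works with bounded outputs $y=\pm\sigma$ of mean $f_u(x)$. Neighboring sample laws then have Kullback–Leibler divergence at most $Cmv^2/(N\sigma^2)\le Cc^2$. The optimal exponent is thus the same for bounded outputs.

The power $m^{-1-2s/d}$ in Theorem 2 is also sharp over kernels satisfying (3). Take uniform design, $h=m^{-1/d}$, and the positive definite kernel $h^s\chi_h(z)\chi_h(x)$. The noiseless targets $\pm\mathcal B\phi_0$ generate identical data with probability at least $1/2$. Their squared distance is of order $\mathcal B^2m^{-1-2s/d}$.

### B. Selection of the Parameters

*Proof of Theorem 4:* Write $e(f)=\|f-f_\rho\|_\rho^2$. Choose a grid value $\mathcal B'\in[\mathcal B,2\mathcal B]$, and compute (6) with $(m_0,\mathcal B')$. If $L\ge1$, then $\mathcal B'\le\tau\le2m^2$ and $L\le m$. The grid therefore contains parameters covered by Theorem 1, with $n=\bar n$ when $\gamma=a$. If $L<1$, any candidate with radius $\mathcal B'$ has error at most $C\epsilon(m_0)^2$.

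By Markov's inequality and independence of the $b_0$ blocks, with probability at least $1-\delta/2$ some candidate $g_*$ satisfies

$$\mathcal B_{g_*}\le2\mathcal B,\qquad e(g_*)\le C\{\epsilon(m_0)^2+\mathcal B^2(m_0^{-1}+\bar n^{-2r})\}.$$

Condition on the candidates, and fix a candidate $f$ and a validation block. By Chebyshev's inequality, with probability at least $15/16$ the block mean of $(f-f_\rho)^2$ differs from $e(f)$ by at most

$$4(\mathcal B_f+\mathcal B)\sqrt{e(f)/m_1}\le e(f)/4+32(\mathcal B_f^2+\mathcal B^2)/m_1.$$

Independent centered variables satisfy $\mathbf E|\sum Y_i|^p\le2\sum\mathbf E|Y_i|^p$ [24]. Hence, with probability at least $15/16$, the block mean of $2(y-f_\rho)(f-f_\rho)$ has absolute value at most

$$64\sigma m_1^{-\theta}\sqrt{e(f)}\le e(f)/4+C\sigma^2m_1^{-2\theta}.$$

Put $\zeta=32\mathcal B^2/m_1+C\sigma^2m_1^{-2\theta}$, and let $V_j$ be the block mean of $(y-f_\rho)^2$. With probability at least $7/8$,

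$$\tfrac12e(f)-\zeta\le\mathcal E_j(f)-V_j\le\tfrac32e(f)+64\mathcal B_f^2/m_1+\zeta.$$

By Hoeffding's inequality, outside an event of probability $Ke^{-b/32}\le\delta/2$, every candidate satisfies this on more than three quarters of the blocks. Any two candidates then satisfy it together on a majority of blocks. Consequently,

$$\mathcal T(f,g_*)\ge\tfrac12e(f)-R\quad\text{for all }f,\qquad R:=\tfrac32e(g_*)+256\mathcal B^2/m_1+2\zeta.$$

Since $\mathcal T$ is antisymmetric, $\max_f\mathcal T(g_*,f)\le R$. The selection rule gives $\mathcal T(f_{\mathbf z},g_*)\le R$, and so $e(f_{\mathbf z})\le4R$. Finally, $m_0\ge m_1\ge m/(2b)$. ∎

## VI. Concluding Remarks

For positive definite kernels, the RGA learns at a polynomially faster rate than (1), and the new rate is optimal. One truncation of the outputs preserves optimality under a $p$th moment condition. The parameters can be selected from the data without changing the order of the rate.

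*Remark 4:* The algorithm of [1] uses the elements $g/\|g\|_m$. Suppose that $\|g\|_m\ge c_1>0$ almost surely for all $g\in D_n$, as holds for strictly positive kernels. The normalized hull then lies between $F_n$ and $c_1^{-1}F_n$. Propositions 2 and 3 are uniform over $F_n$, and Proposition 4 holds with $\hat f$ taken in $\mathcal B$ times the normalized hull. Theorems 1 and 2 therefore hold for that algorithm too, with constants depending on $c_1$.

*Remark 5:* We have not improved the iteration term $k^{-1}$, and the power of the logarithm in Theorem 2 is not claimed to be sharp. When $\max\{a,r\}<1$ and the noise is both heavy-tailed and very small, a gap remains between Theorems 1 and 3.
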